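\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tin}{\theta_{\rm in}}
\DeclareMathOperator{\Gen}{Gen}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Acceleration in Supervised Learning \\ Is Incompatible with Contraction}
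\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that acceleration rules out contraction, and we determine what it costs in generalization. On smooth, strongly convex losses with condition number $\kappa$, no first-order optimizer contracts, in any Riemannian metric, by a smaller factor than the $(\kappa-1)/(\kappa+1)$ of gradient descent. Furthermore, suppose a method reaches relative accuracy $\varepsilon$ with $s$ times fewer gradients than gradient descent, where $s$ exceeds an absolute constant. Then for every large sample size $n$, its worst-case expected generalization error is $(1/\varepsilon)^{\Omega(s)}$ times the classical $\mathcal{O}(1/n)$ bound. This holds for all full-batch first-order methods, including nonlinear, discontinuous and randomized ones, and a simple method attains the exponent up to a constant. The lower bound extends to polynomial sample sizes, where it shows that no such method has both the optimal convergence rate and the classical generalization bound.
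\end{abstract}

\section{Introduction}

A standard explanation of why an optimizer generalizes is that it damps perturbations. Kozachkov, Wensing and Slotine \cite{KWS} gave this explanation a general form: an optimizer that contracts in some Riemannian metric has generalization error $\mathcal{O}(1/n)$, however long it is trained. The freedom to choose the metric suggests that the theory might reach the fastest optimizers. These need about $\sqrt{\kappa}$ gradients to halve the error on a problem with condition number $\kappa$, where gradient descent needs about $\kappa$. Is there an accelerated method that contracts in a well-chosen metric? Failing that, is there one that enjoys the same generalization bound for some other reason?

We show that the answer to both questions is no. Gradient descent has exactly the best contraction factor (Theorem \ref{thm:contraction}). Every substantially faster full-batch method pays in generalization error, at a rate that is exponential in the speedup (Theorem \ref{thm:main}). This rate of exchange is sharp (Theorem \ref{thm:upper}).

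The mechanism is the following. On a quadratic, a method that uses $T$ gradients multiplies the error along a direction of curvature $\lambda$ by a polynomial $p(\lambda)$ of degree $T$. Acceleration is possible because curvatures are real: a polynomial can be small on an interval much more cheaply than on a disc. We construct convex losses on which each training run sees an ordinary quadratic, while the \emph{difference} between runs on different training sets evolves as though the curvature were a complex number. Thus \emph{speed is governed by the interval of curvatures, and generalization by the disc that has this interval as its diameter}.

\subsection{Related Work}

Algorithmic stability was developed by Bousquet and Elisseeff \cite{BE} and applied to gradient methods by Hardt, Recht and Singer \cite{HRS}. Chen, Jin and Yu \cite{CJY} derived a polynomial trade-off between stability and convergence from statistical lower bounds. They showed that Nesterov's method has stability $\mathcal{O}(T^2/n)$ on quadratics and conjectured the same for smooth convex losses. Attia and Koren \cite{AK21} refuted this by proving that Nesterov's method is exponentially unstable. They later built a stable method whose convergence rate is optimal up to logarithmic factors \cite{AK22}. Stability and contraction of particular momentum methods are studied in \cite{LWY,Wu}. Trade-offs between acceleration and tolerance to gradient errors appear in \cite{DGN,MRJ}.

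Acceleration is known to fail on larger problem classes, such as sector-bounded gradients \cite{LS,GIGM} and vector fields whose spectrum fills a disc \cite{Azi}. For methods with fixed coefficients, Theorem \ref{thm:contraction} is close to these results, since a difference of trajectories obeys the same recursion as a trajectory. Our losses are convex, and our methods need not be linear.

We borrow several tools. The hard losses use smooth convex interpolation \cite{THG} and smoothing of maxima \cite{GN}. General methods are handled by randomly rotating a function that reveals one direction per query \cite{NY,WS,CDHS}. Our polynomial estimate is a relative of Markov inequalities for polynomials with bounded coefficients \cite{BoEr,STT}. The method of Theorem \ref{thm:upper} is a simple instance of accelerating an inner solver \cite{LMH}.

\subsection{Algorithmic Stability Background}

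Let $\cF_{\mu,L}$ be the set of $\mu$-strongly convex functions with $L$-Lipschitz gradient on $\R^d$, for any $d$, and let $\kappa=L/\mu$. A learning problem consists of a loss $\ell(\theta,z)$ and a distribution of examples $z$. For an i.i.d.\ training set $S=(z_1,\dots,z_n)$, the population and empirical risks are
\[R(\theta)=\E_z\,\ell(\theta,z),\qquad R_S(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i).\]
Fix $G,D>0$. We call a problem \emph{admissible} if every $\ell(\cdot,z)$ lies in $\cF_{\mu,L}$, if $\|\nabla\ell(\theta,z)-\nabla\ell(\theta,z')\|\le 2G$ for all $\theta,z,z'$, and if $R$ has a minimizer of norm at most $D$.

\begin{definition}[First-Order Method]
A \emph{$T$-query method} $\cA$ accesses an objective $F$ by receiving $F(\theta_t)$ and $\nabla F(\theta_t)$ at points $\theta_0,\dots,\theta_{T-1}$, and outputs $\cA(F)=\theta_T$. Each $\theta_t$ is an arbitrary measurable function of the earlier answers and a random seed. The method may depend on $d,n,\mu,L,G,D$. It is \emph{$\varepsilon$-accurate} if
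\[\E\|\cA(F)-\theta^*\|^2\le\varepsilon^2\|\theta^*\|^2\quad\text{for every } F\in\cF_{\mu,L}\text{ with minimizer }\theta^*.\]
\end{definition}

Training means computing $\theta_S=\cA(R_S)$. The quantity we study is
\[\Gen_n(\cA)=\sup_{\text{admissible problems}}\ \E\,[R(\theta_S)-R_S(\theta_S)].\]
Uniform stability bounds the expected generalization error \cite[Theorem 2.2]{HRS}, so our lower bounds on $\Gen_n$ are also lower bounds on uniform stability.

For upper bounds, let $S'$ be $S$ with $z_1$ replaced by an independent copy $z_1'$, and put $\psi=\ell(\cdot,z_1')-\ell(\cdot,z_1)$. By symmetry the expected generalization error equals $\frac12\E[\psi(\theta_S)-\psi(\theta_{S'})]$. Since $\psi$ is $2G$-Lipschitz,
\begin{equation}\label{eq:stab}
\Gen_n(\cA)\le G\,\sup\E\|\theta_S-\theta_{S'}\|.
\end{equation}
Gradient descent from the origin with step $1/L$ is $\varepsilon$-accurate after $\lceil\kappa\log(1/\varepsilon)\rceil$ steps. It satisfies $\|\theta_S-\theta_{S'}\|\le 2G/(\mu n)$, which gives the classical bound $\Gen_n\le 2G^2/(\mu n)$.

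\subsection{Contraction Background}

Consider an optimizer with an internal state $\xi_t$ of any dimension, started from a point $\tin$:
\begin{equation}\label{eq:opt}
\xi_0=\iota(\tin),\qquad \theta_t=\pi_t(\xi_t),\qquad \xi_{t+1}=\Phi_t(\xi_t,\nabla F(\theta_t)).
\end{equation}
The maps are measurable and may be nonlinear. We assume that $\iota$, $\pi_t$ and $\Phi_t(\xi,\cdot)$ are $K_0$-Lipschitz, and that $\theta_t=\theta^*$ for all $t$ when $\tin$ is the minimizer $\theta^*$ of $F$.

\begin{definition}[Contracting Optimizer]
The optimizer \eqref{eq:opt} is \emph{contracting with factor $\rho<1$} if for every $F\in\cF_{\mu,L}$, any two trajectories started from any states at any time $t_0$ satisfy
\begin{equation}\label{eq:contr}
\|\xi_t-\xi_t'\|\le\chi\rho^{t-t_0}\|\xi_{t_0}-\xi_{t_0}'\|.
\end{equation}
The constants $K_0$ and $\chi$ may depend on $\mu$ and $L$ in any way, but not on $F$ or $d$.
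\end{definition}

Suppose each step shrinks geodesic distances by $\rho$ in Riemannian metrics with $M_{min}I\preceq M_t(\xi)\preceq M_{max}I$. Then \eqref{eq:contr} holds with $\chi=\sqrt{M_{max}/M_{min}}$ \cite{LoSl,KWS}. The metrics may depend on the state, on time and on $F$.

Contraction also gives robustness. If the gradient at step $j$ is supplied with an error $\delta_j$, then removing the errors one at a time shows that
\begin{equation}\label{eq:robust}
\theta_t\ \text{ moves by at most }\ K_0^2\chi\sum_{j<t}\|\delta_j\|.
\end{equation}

\subsubsection{Moreau Envelopes}

For a convex $H\ge0$ with $H(0)=0$, let $\env H(x)=\min_u\{H(u)+\frac12\|x-u\|^2\}$, with minimizer $\prox_H(x)$. We use the following standard facts.
\begin{itemize}
\item The map $\prox_H$ is $1$-Lipschitz. The envelope is convex, with $1$-Lipschitz gradient $x-\prox_H(x)$, and $\|\nabla\env H(x)\|^2\le2\env H(x)\le\|x\|^2$.
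\item If $H$ is homogeneous of degree two, so is $\env H$.
\item For a linear isometric embedding $J$, we have $\env(H\circ J^\top)=(\env H)\circ J^\top$ and $\prox_{H\circ J^\top}(Jx)=J\prox_H(x)$.
\item If $H'\ge H$, with equality at $\prox_H(x)$, then $\env H'(x)=\env H(x)$.
\end{itemize}

\section{Main Results}

\subsection{Convex Losses Can Hide Complex Curvature}\label{sec:construction}

Both lower bounds rest on one construction. Fix $0<a<a'$ and $0<\sigma<1/4$, and define
\[w(\lambda)=\frac{\lambda-a}{a'-a},\qquad \mathbb{D}=\{\lambda\in\mathbb{C}:\ \re w-|w|^2\ge\sigma\}.\]
The set $\mathbb{D}$ is the disc with center $\frac{a+a'}{2}$ and radius $\frac{a'-a}{2}\sqrt{1-4\sigma}$.

\paragraph{The visible quadratic.} Let $\omega$ be a probability measure on $\mathbb{D}\cap\R$ with infinite support. Let $\cH$ be the space of real polynomials of degree at most $T$, with the inner product of $L^2(\omega)$, and let $\cH_0$ consist of those of degree less than $T$. Write $\one$ and $\e$ for the polynomials $1$ and $\lambda$. Put
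\[\cV_0=\{0\},\qquad \cV_t=\mathrm{span}(\lambda,\dots,\lambda^t)\quad(1\le t\le T),\qquad \cV_{T+1}=\cH,\]
and let $\Pi_t$ be the orthogonal projection onto $\cV_t$.

Let $A$ be multiplication by $\lambda$ followed by orthogonal projection onto $\cH$, and let $B=w(A)$. These operators are symmetric. On $\cH_0$ they are multiplication by $\lambda$ and by $w$. The spectrum of $A$ lies in $\mathbb{D}\cap\R$, so
\[\|x\|_*^2:=\langle x,(B-B^2)x\rangle\ge\sigma\|x\|^2.\]
For a subspace $\cV\subseteq\cH$, define the positive semidefinite quadratic form
\[Q_\cV(u)=\max_{y\in\cV}\left\{\langle By,u\rangle-\tfrac12\|y\|_*^2\right\}.\]
It increases with $\cV$. Write $u_x=(I-B)x$. If $x\in\cV$, the maximum at $u_x$ is attained by $y=x$, so
\begin{equation}\label{eq:Q}
Q_\cV(u_x)=\tfrac12\|x\|_*^2,\qquad \nabla Q_\cV(u_x)=Bx,\qquad \prox_{Q_\cV}(x)=u_x.
\end{equation}
In particular $\env Q_\cH(x)=\frac12\langle x,Bx\rangle$.

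\paragraph{The hidden curvature.} Let $\nu$ be a probability measure on the complex disc $\mathbb{D}$. Choose a linear map $P:\cH\to\cH$ with
\[\langle Px,Py\rangle=\re\int\frac{x(\lambda)\overline{y(\lambda)}}{|\lambda|^2}\,d\nu(\lambda).\]
Let $\beta>0$ satisfy $\beta\|P\|\le\sigma$, and let $\cB$ be a finite set of vectors in $\R^N$ with nonnegative entries and norm $\beta$. For $b\in\cB$ define
\[J_b:\cH\to\cK:=\cH^{N+1},\qquad J_bx=(Wx,\,b_1Px,\dots,b_NPx),\qquad W=(I-\beta^2P^\top P)^{1/2}.\]
Each $J_b$ is an isometric embedding. The next lemma places the same quadratic on all of these copies of $\cH_0$ at once.

\begin{lemma}[Gluing]\label{lem:glue}
For $x\in\cH_0$ and $b,b'\in\cB$,
\begin{equation}\label{eq:glue}
Q_{\cH_0}(J_{b'}^\top J_bu_x)\le\tfrac12\|x\|_*^2-\tfrac{\sigma}{4}\|b-b'\|^2\|Px\|^2.
\end{equation}
The convex function $h=\env\big(\max_{b\in\cB}Q_{\cH_0}\circ J_b^\top\big)$ satisfies $\nabla h(J_bx)=J_bBx$ for all such $x$ and $b$.
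\end{lemma}

\begin{proof}
Put $\gamma=\frac12\|b-b'\|^2\le\beta^2$. Then $J_{b'}^\top J_b=I-\gamma P^\top P$, so for $y\in\cH_0$,
\[\langle By,J_{b'}^\top J_bu_x\rangle-\tfrac12\|y\|_*^2=\tfrac12\|x\|_*^2-\tfrac12\|y-x\|_*^2-\gamma\langle PBy,P(I-B)x\rangle.\]
On $\mathbb{D}$ we have $\re(w\,\overline{(1-w)})\ge\sigma$ and $|w|,|1-w|\le1$. Writing $y=x+(y-x)$ gives
\[\langle PBy,P(I-B)x\rangle\ge\sigma\|Px\|^2-\|P(y-x)\|\,\|Px\|\ge\frac\sigma2\|Px\|^2-\frac1{2\sigma}\|P(y-x)\|^2.\]
Since $\frac\gamma\sigma\|P(y-x)\|^2\le\sigma\|y-x\|^2\le\|y-x\|_*^2$, we obtain \eqref{eq:glue}.

By \eqref{eq:Q} and \eqref{eq:glue}, the term indexed by $b$ attains the maximum at $J_bu_x$, and its gradient there is $J_bBx=J_bx-J_bu_x$. Hence $J_bu_x$ is the proximal point of $J_bx$, which proves the second claim.
\end{proof}

\paragraph{Random rotation.} Let $U:\cK\to\R^d$ be a uniformly random linear isometric embedding. Then $V=UJ_b$ is a uniformly random embedding of $\cH$, so \emph{its law depends on neither $\nu$ nor $b$}. Given the restriction of $V$ to $\cV_t$, with $t\le T$, the map $U$ sends each unit vector orthogonal to $J_b\cV_t$ to a uniform unit vector in a space of dimension $d-t$. Hence, if $\theta\in\R^d$ is determined by that restriction and by independent randomness,
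\begin{equation}\label{eq:haar}
\E\left[\dist(U^\top\theta,J_b\cV_t)^2\,\middle|\,\theta\right]\le\frac{\dim\cK}{d-T}\,\|\theta\|^2.
\end{equation}
The point of $J_b\cV_t$ nearest to $U^\top\theta$ is $J_b\Pi_tV^\top\theta$.

\subsection{Contracting Optimizers Are No Faster than Gradient Descent}

We begin with contraction, where the answer is exact.

\begin{theorem}[Optimal Contraction Factor]\label{thm:contraction}
Every optimizer that is contracting on $\cF_{\mu,L}$ with factor $\rho$ has
\[\rho\ge\frac{\kappa-1}{\kappa+1}.\]
Gradient descent with step $2/(L+\mu)$ attains this factor in the Euclidean metric.
\end{theorem}

\begin{proof}
The last statement is classical. For the lower bound, scale so that $\mu=1$, and assume $\kappa>1$. Fix $T$ and $\sigma$, take $[a,a']=[1,\kappa]$, and let $\omega$ be uniform on $\mathbb{D}\cap\R$.

Draw $\tin\sim\mathcal{N}(0,d^2I)$ and, independently, a uniform embedding $V:\cH\to\R^d$. Define a \emph{reference run} $(\theta_t)_{t\le T}$ by starting the optimizer from $\tin$ and supplying, in place of gradients, the vectors
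\[g_t=(\theta_t-\tin)+V\big(\e+(A-I)x_t\big),\qquad x_t=\Pi_tV^\top(\theta_t-\tin).\]
By induction, $\theta_t$ depends only on $\tin$ and the restriction of $V$ to $\cV_t$. Let $p_d=\one+\E x_T$. This polynomial has $p_d(0)=1$.

Now pick $\zeta\in\mathbb{D}$ and let $\nu$ be the point mass at $\zeta$. Take $\cB=\{(\beta,0),(0,\beta)\}$ with $\beta\|P\|\le\sigma$. Fix $b\in\cB$ and realize $V$ as $UJ_b$. With $h$ from Lemma \ref{lem:glue}, put
\[\theta^*=\tin-V\one,\qquad F(\theta)=\tfrac12\|\theta-\theta^*\|^2+(\kappa-1)\,h\big(U^\top(\theta-\theta^*)\big).\]
Then $F\in\cF_{1,\kappa}$ and its minimizer is $\theta^*$. The point $U^\top(\theta_t-\theta^*)$ lies at distance
\[r_t:=\dist\big(U^\top(\theta_t-\tin),J_b\cV_t\big)\]
from $J_b(\one+x_t)$. Lemma \ref{lem:glue} therefore gives $\|g_t-\nabla F(\theta_t)\|\le\kappa r_t$ for $t<T$.

Let $\hat\theta_t$ be the true run on $F$ from $\tin$. Comparing it with the run from $\theta^*$ gives $\|\hat\theta_t-\theta^*\|\le K_0^2\chi$. By \eqref{eq:robust}, $\|\theta_t-\hat\theta_t\|\le K_0^2\chi\kappa\sum_{j<t}r_j$. Since $r_j\le\|\theta_j-\tin\|$, induction bounds each $\|\theta_t-\tin\|$, and hence $\|p_d\|$, independently of $d$. Now \eqref{eq:haar} gives $\E r_t\to0$ as $d\to\infty$. Consequently
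\begin{equation}\label{eq:mean}
\E\,U^\top(\hat\theta_T-\theta^*)=J_bp_d+o(1).
\end{equation}

Suppose that we instead draw $\theta^*\sim\mathcal{N}(0,d^2I)$ independently of $U$ and set $\tin=\theta^*+UJ_b\one$. This changes the law of $(U,\theta^*)$ by at most $1/d$ in total variation, so \eqref{eq:mean} still holds. The two elements $b,b'$ of $\cB$ now give two initial points for the \emph{same} function $F$. Contraction yields
\[\|(J_b-J_{b'})p_d\|\le K_0^2\chi\rho^T\|(J_b-J_{b'})\one\|+o(1).\]
We have $\|(J_b-J_{b'})x\|=\sqrt2\beta|x(\zeta)|/|\zeta|$, and $p_d$ was defined without reference to $\zeta$. So any limit point $p$ of $(p_d)$ satisfies $|p|\le K_0^2\chi\rho^T$ on all of $\mathbb{D}$.

The maximum principle for $p(\lambda)/(\lambda-\frac{\kappa+1}2)^T$ outside $\mathbb{D}$ gives
\[1=p(0)\le K_0^2\chi\rho^T\left(\frac{\kappa+1}{(\kappa-1)\sqrt{1-4\sigma}}\right)^{T}.\]
Take $T$-th roots, let $T\to\infty$, and then let $\sigma\to0$.
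\end{proof}

\begin{remark}[The Best Metric]
For gradient flow on kernel ridge regression, the Euclidean metric is the best constant metric \cite{KWS}. Theorem \ref{thm:contraction} shows that over $\cF_{\mu,L}$ the contraction factor cannot be improved even by choosing the optimizer and a state-dependent metric together.
\end{remark}

\subsection{Accelerated Optimizers Generalize Exponentially Worse}

Contraction is only a sufficient condition for generalization. We now bound the generalization error itself, with no regularity assumption on the method. Let
\[\Sigma=\frac{\mu D\sqrt n}{G}\]
be the ratio of the initial distance $D$ to the statistical error $G/(\mu\sqrt n)$.

\begin{theorem}[The Price of Acceleration]\label{thm:main}
There are absolute constants $c,C_0>0$ with the following property. Let $\kappa\ge10$, $0<\varepsilon\le1/2$ and $\Sigma\ge\kappa^6$. Let $\cA$ be an $\varepsilon$-accurate $T$-query method, and put
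\[s=\frac{\kappa\log(1/\varepsilon)}{T}\,\min\Big\{1,\frac{\log\Sigma}{T}\Big\}.\]
If $s\ge C_0$, then
\[\Gen_n(\cA)\ge\frac{G^2}{\mu n}\Big(\frac1\varepsilon\Big)^{cs}.\]
\end{theorem}

Once $\Sigma\ge e^T$, the number $s$ is simply the speedup over gradient descent.

Rescaling parameters and losses changes neither $\Sigma$ nor the ratio of $\Gen_n$ to $G^2/(\mu n)$. For the rest of this subsection we therefore take $\mu=1$ and $L=D=\kappa$, and we put $\beta=G/\sqrt n=\kappa/\Sigma$.

We use Section \ref{sec:construction} with $[a,a']=[2,\kappa-1]$ and $\sigma=1/\kappa$. Since $(\kappa-4)/(\kappa-3)^2\ge1/\kappa$, the set $\mathbb{D}$ contains the disc with diameter $\mathcal{I}=[3,\kappa-2]$. For $\omega$ we take the harmonic measure of $\mathcal{I}$ seen from $0$:
\begin{equation}\label{eq:omega}
d\omega=\frac{\sqrt{3(\kappa-2)}}{\lambda}\cdot\frac{d\lambda}{\pi\sqrt{(\lambda-3)(\kappa-2-\lambda)}}.
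\end{equation}
The first half of the proof replaces the method by a polynomial.

\begin{proposition}[Reduction to a Polynomial]\label{prop:poly}
Let $\Delta\subseteq\mathbb{D}$ be a possibly empty set. Suppose that $|x(\zeta)|\le K\|x\|$ for all $x\in\cH$ and $\zeta\in\Delta$, where $K\ge1$ and $\beta K\le1/\kappa$. Then for every $\varepsilon$-accurate $T$-query method $\cA$ there is $p\in\cH$ with $p(0)=1$, $\|p\|\le\varepsilon$ and
\[\Gen_n(\cA)\ge\frac{G^2}{n}\,\re\frac{1-p(\zeta)}{\zeta}\qquad\text{for all }\zeta\in\Delta.\]
\end{proposition}

\begin{proof}
Fix $0<\eta\le1/(2\kappa)$ and an integer $N\ge n$. Fix also a finite family of measures $\nu$, consisting of $\omega$ and of $(1-\eta)\delta_\zeta+\eta\omega$ for finitely many $\zeta\in\Delta$. For each of them $P$ is injective, $\|P\|\le K$ and $\|P\e\|=1$. Let $\cB$ consist of the indicator vectors of the $n$-element subsets of $\{1,\dots,N\}$, multiplied by $G/n$.

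A discontinuous method could extract information from the tiny overlaps in \eqref{eq:haar}. The first two steps modify $h$ so that it ignores these overlaps exactly.

\medskip\noindent\emph{Step 1: flattening near each subspace.} For small $\tau>0$ let $\tau_j=\tau^{T+2-j}$ and $Q_j=Q_{\cV_j}$. For $0\le t\le T+1$ put
\[H_t=\max_{0\le j\le t}(1-\tau_j)Q_j,\qquad h_t=\env H_t,\qquad \bar h=\env\Big(\max_{b\in\cB}H_{T-1}\circ J_b^\top\Big).\]
The functions $h_t$ do not depend on $\nu$. For $t<T$, the value $h_t(x)$ depends only on $\Pi_{t+1}x$, because $B\cV_t\subseteq\cV_{t+1}$. We claim that for every sufficiently small $\tau$ there is $\delta_0\in(0,1)$ such that, for all $t<T$ and $b\in\cB$,
\begin{equation}\label{eq:cone}
\bar h(X)=h_{T+1}(J_b^\top X)=h_t(J_b^\top X)\quad\text{whenever }\dist(X,J_b\cV_t)<\delta_0\|X\|.
\end{equation}

The claim is vacuous for $t=0$. Otherwise take a unit vector $x\in\cV_t$ and let $u=\prox_{H_t}(x)$, so that $\|u\|\le1$. Implied constants below are independent of $\tau$ and $x$. We have $(1-\tau_t)Q_t\le H_t\le Q_t$. Strong convexity of the proximal problem for $Q_t$, together with \eqref{eq:Q}, gives
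\[\tfrac12\|u-u_x\|^2\le\tau_tQ_t(u)=\mathcal{O}(\tau_t).\]
Thus $Q_t(u)$ and $H_t(u)$ tend to $\frac12\|x\|_*^2\ge\sigma/2$ as $\tau\to0$, uniformly in $x$.

For $j>t$, the form $Q_j-Q_t$ is positive semidefinite and vanishes at $u_x$, so its value at $u$ is $\mathcal{O}(\tau_t)$. For small $\tau$ this yields
\[(1-\tau_j)Q_j(u)-H_t(u)\le\mathcal{O}(\tau_t)-\tau_{t+1}Q_t(u)<0.\]
For $b'\ne b$, inequality \eqref{eq:glue} and the injectivity of $P$ give $H_{T-1}(J_{b'}^\top J_bu)<H_t(u)$ for small $\tau$.

So at $J_bu$, which is the proximal point of $J_bx$ for $H_t\circ J_b^\top$, all the additional terms in the maxima defining $\bar h$ and $h_{T+1}\circ J_b^\top$ are strictly smaller than $H_t\circ J_b^\top$. By continuity of the proximal map, the three envelopes agree near $J_bx$. Compactness of the unit sphere and homogeneity give \eqref{eq:cone}.

\medskip\noindent\emph{Step 2: flattening where the projection is small.} Let $\varphi$ be smooth, with $0\le\varphi'\le1$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[0,\infty)$. Define $\Psi(0)=0$ and $\Psi'(v)=\varphi(\eta\log(v/\eta))$. Then $\Psi$ is convex, it vanishes on $[0,v_0]$ for some $v_0>0$, and
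\[0\le\Psi'\le1,\qquad v\Psi''(v)\le\eta,\qquad v-\eta\le\Psi(v)\le v.\]
For a Moreau envelope $g$ on $\R^d$ that is homogeneous of degree two, put $g^\flat(0)=0$ and
\[g^\flat(\theta)=\|\theta\|^2\,\Psi(v),\qquad v=g(\theta)/\|\theta\|^2.\]
The gradient of $g^\flat$ is continuous, and it is locally Lipschitz away from $0$. Almost everywhere,
\[\nabla^2g^\flat=\Psi'\,\nabla^2g+2(\Psi-v\Psi')I+\frac{\Psi''}{\|\theta\|^2}(\nabla g-2v\theta)(\nabla g-2v\theta)^\top.\]
Euler's identity gives $\|\nabla g-2v\theta\|^2\le\|\nabla g\|^2\le2v\|\theta\|^2$. Hence $-2\eta I\preceq\nabla^2g^\flat\preceq(1+2\eta)I$, and
\[\|\theta\|^2+(\kappa-3)g^\flat(\theta)\in\cF_{1,\kappa}.\]

\medskip\noindent\emph{Step 3: the learning problem.} Let $z$ be uniform on $\{1,\dots,N\}$. Let $m_z\in\cK$ have $W\e$ in its initial slot, $GP\e$ in slot $z$, and zeros elsewhere. Define
\[\ell(\theta,z)=\|\theta\|^2+(\kappa-3)(\bar h\circ U^\top)^\flat(\theta)-\langle Um_z,\theta\rangle.\]
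This problem is admissible for every $U$. Indeed $\|m_z-m_{z'}\|\le2G$, and the population minimizer has norm at most $\|\E m_z\|\le\|\e\|\le\kappa$.

Suppose that the examples in $S$ are distinct. Then $\frac1n\sum_i m_{z_i}=J_b\e$, where $b\in\cB$ corresponds to $S$. With $V=UJ_b$, define
\[F_t^V(\theta)=\|\theta\|^2+(\kappa-3)(h_t\circ V^\top)^\flat(\theta)-\langle V\e,\theta\rangle.\]
Let $U$ be uniformly random, and compare three runs of $\cA$ with the same seed:
\begin{itemize}
\item the true run on $R_S$, with output $\theta_S$;
\item the run on $F_{T+1}^V$, with output $Y$;
\item a reference run $(\theta_t)$, in which query $\theta_t$ is answered using $F_t^V$.
\end{itemize}
In the reference run, $\theta_t$ depends only on the seed and the restriction of $V$ to $\cV_t$. Fix $0<\delta<\delta_0\sqrt{v_0}$. By \eqref{eq:haar}, if $d$ is large then with probability at least $1-\delta$,
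\begin{equation}\label{eq:good}
\dist(U^\top\theta_t,J_b\cV_t)\le\delta\|\theta_t\|\qquad\text{for all }0\le t\le T.
\end{equation}

On this event $R_S$, $F^V_{T+1}$ and $F^V_t$ have the same value and gradient at $\theta_t$, for each $t<T$. This is clear if $\theta_t=0$. If $\theta_t\neq0$ and $\|U^\top\theta_t\|^2\le v_0\|\theta_t\|^2$, the three flattened terms vanish near $\theta_t$. In the remaining case \eqref{eq:cone} applies near $U^\top\theta_t$. So the three runs coincide on the event \eqref{eq:good}.

Every $R_S$, with or without repeated examples, has a minimizer of norm at most $\kappa+G$, and so does $F_{T+1}^V$. By accuracy, the second moments of $\theta_S$ and $Y$ given $S$ and $U$ are at most $4(\kappa+G)^2$. Events of vanishing probability therefore contribute $o(1)$ to the expectations below. Here $o(1)$ denotes an error that is made arbitrarily small by choosing $\eta$, $1/N$, $\tau$, $\delta$ and $1/d$ small, in this order.

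\medskip\noindent\emph{Step 4: the polynomial.} Define
\[\bar x=\E[\Pi_TV^\top Y]\in\cV_T,\qquad p=\one-\bar x.\]
Then $p(0)=1$. The law of $(V,Y)$ depends on neither $\nu$ nor $b$, so neither does $p$.

The function $F^V_{T+1}$ differs by at most $\kappa(\tau+\eta)\|\theta\|^2$ from the quadratic
\[\|\theta\|^2+\tfrac{\kappa-3}{2}\langle V^\top\theta,BV^\top\theta\rangle-\langle V\e,\theta\rangle,\]
whose minimizer is the unit vector $V\one$. By strong convexity, the minimizer of $F_{T+1}^V$ is $V\one+o(1)$. Accuracy and \eqref{eq:good} now give
\[\|p\|\le\E\|\one-V^\top Y\|+\E\dist(V^\top Y,\cV_T)\le\varepsilon+o(1).\]

For distinct examples, Step 3 gives $\E[U^\top\theta_S\mid S]=J_b\bar x+o(1)$. Therefore
\begin{align*}
\E[R(\theta_S)-R_S(\theta_S)\mid S]&=\langle J_b\e-\E m_z,\,J_b\bar x\rangle+o(1)\\
&=\Big(\frac{G^2}{n}-\frac{G^2}{N}\Big)\langle P\e,P\bar x\rangle+o(1)
=\frac{G^2}{n}\,\re\frac{1-p(\zeta)}{\zeta}+o(1)
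\end{align*}
when $\nu=(1-\eta)\delta_\zeta+\eta\omega$. Repeated examples occur with probability at most $n^2/N$, so the same formula holds after averaging over $S$. Some fixed $U$ does at least as well as the average over $U$, so the right side is a lower bound on $\Gen_n(\cA)$.

Finally, run this argument for the first $i$ points of a dense sequence in $\Delta$, with all errors at most $1/i$. A limit point of the resulting polynomials has the required properties.
\end{proof}

The second half of the proof shows that a polynomial which is small on the interval must be large somewhere in the disc. We use standard properties of harmonic measure \cite{Ran}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $k=\log(1/\varepsilon)\ge\log2$ and $\Lambda=\min\{T,\log\Sigma\}$, so that $s=\kappa k\Lambda/T^2$. We take $C_0$ large.

\medskip\noindent\emph{Step 1: choice of the disc.} Proposition \ref{prop:poly} with $\Delta=\emptyset$ and $K=1$ gives $p\in\cH$ with $p(0)=1$ and $\|p\|\le\varepsilon$. The Green function of $\mathcal{I}$ with pole at infinity takes the value $\operatorname{arccosh}(1+\frac{6}{\kappa-5})\le5/\sqrt\kappa$ at $0$. Subharmonicity and Jensen's inequality give
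\[0=\log|p(0)|\le\int\log|p|\,d\omega+\frac{5T}{\sqrt\kappa}\le-k+\frac{5T}{\sqrt\kappa}.\]
In particular $\sqrt\kappa\le8T$. Using also $s\ge5$ and $\Sigma\ge\kappa$, we get
\begin{equation}\label{eq:params}
s\le5\sqrt\kappa\,\Lambda/T,\qquad T\le\sqrt\kappa\,\Lambda,\qquad\log\kappa\le8\Lambda.
\end{equation}
Set
\[\varrho=\frac{\kappa\Lambda^2}{400\,T^2},\qquad\Delta=\{|\lambda-3-\varrho|\le\varrho\},\qquad K=\sqrt{3\kappa}\,e^{\Lambda/2}.\]
Then $(s/100)^2\le\varrho\le\kappa/400$, and so $\Delta\subseteq\mathbb{D}$.

The $j$-th Chebyshev polynomial has nonnegative Taylor coefficients at $1$, so its modulus at $1+y$ is at most $e^{j\sqrt{2|y|}}$ for complex $y$. By \eqref{eq:omega}, $\omega$ is at least $\kappa^{-1/2}$ times the arcsine law of $\mathcal{I}$. Expanding $x\in\cH$ in the Chebyshev polynomials of $\mathcal{I}$ and applying the Cauchy--Schwarz inequality gives
\[|x(\lambda)|\le\kappa^{1/4}\sqrt{2T+1}\,\exp\big(T\sqrt{8|\lambda-3|/\kappa}\big)\,\|x\|.\]
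With \eqref{eq:params}, this shows that
\begin{equation}\label{eq:outer}
|x(\lambda)|\le\sqrt{3\kappa\Lambda}\,e^{\Lambda/4}\|x\|\le K\|x\|\qquad\text{for }|\lambda-3-\varrho|\le2\varrho.
\end{equation}
Moreover $\log K\le9\Lambda$ and $\beta K\le\sqrt{3\kappa^3/\Sigma}\le1/\kappa$.

Now let $p$ be given by Proposition \ref{prop:poly} for this $\Delta$. Put $q=(1-p)/\lambda$ and $\Gamma=\max\{1,\max_\Delta\re q\}$. It suffices to prove that $\log\Gamma\ge cks$.

\medskip\noindent\emph{Step 2: from the real part to the modulus.} By \eqref{eq:omega}, $\omega([4,5])\ge1/16$. So there is $\lambda_0\in[4,5]$ with $|p(\lambda_0)|\le2$. The function $\phi=\Gamma+1-q$ has positive real part on $\Delta$, and $0<\phi(\lambda_0)\le3\Gamma$.

Map $\Delta$ to the unit disc by $y=1-(\lambda-3)/\varrho$, and let $y_0$ be the image of $\lambda_0$. For $|y|\le1-1/\varrho$, the Schwarz--Pick lemma gives
\[|\phi(\lambda)|\le\phi(\lambda_0)\,\frac{4|1-y_0y|^2}{(1-y_0^2)(1-|y|^2)}\le12\,\Gamma\,(2+|\lambda-3|)^2.\]
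Therefore
\begin{equation}\label{eq:inner}
|p(\lambda)|\le50\,\Gamma|\lambda|^3\qquad\text{for }|\lambda-3-\varrho|\le\varrho-1.
\end{equation}

\medskip\noindent\emph{Step 3: a bound near the endpoint.} Let $5\le r\le\varrho$. The function $p(\lambda)/(\lambda-3-r)^3$ is holomorphic on the annulus $\varrho-1\le|\lambda-3-\varrho|\le2\varrho$. On the inner circle we have $|\lambda-3-r|\ge r-1$ and thus $|\lambda|\le3|\lambda-3-r|$, so the function is bounded by $1350\,\Gamma$. On the outer circle it is bounded by $K$, by \eqref{eq:outer}.

Points with $|\lambda-3|=r$ satisfy $|\lambda-3-\varrho|\le\varrho+r$. Apply Hadamard's three-circles theorem to those in the annulus and \eqref{eq:inner} to the others. With $C_1=10800$, this gives
\[\max_{|\lambda-3|=r}\log|p|\le\log(C_1r^3\Gamma)+\frac{3r}{\varrho}\log K\le M:=\log(C_1r^3\Gamma)+\frac{C_1rk}{s}.\]

\medskip\noindent\emph{Step 4: harmonic measure.} Let $\Omega$ be the disc $|\lambda-3|<r$ slit along $[3,3+r)$. A square root maps $\Omega$ to a half-disc, and shows that its circular boundary has harmonic measure $\frac4\pi\arctan\sqrt{3/r}\le3/\sqrt r$ seen from $0$. On the slit, harmonic measure is at most $\omega$, because $\Omega$ lies in the complement of $\mathcal{I}$.

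The function $\log(|p|/\varepsilon)$ is subharmonic and equals $k$ at $0$. Since $\log_+v\le v^2/(2e)$ and $\|p\|\le\varepsilon$,
\[k\le\int\log_+\frac{|p|}{\varepsilon}\,d\omega+\frac{3}{\sqrt r}(k+M)\le\frac1{2e}+\frac3{\sqrt r}(k+M).\]
As $1/(2e)\le k/3$, it follows that $k+M\ge k\sqrt r/5$. Choose $\sqrt r=s/(10C_1)$, which satisfies $5\le r\le\varrho$. Then
\[\log\Gamma\ge\frac{k\sqrt r}{10}-k-\log(C_1r^3)\ge\frac{k\sqrt r}{20}=\frac{ks}{200\,C_1},\]
provided that $C_0$ is large enough.
\end{proof}

\begin{remark}[Simplicity of the Data]
In the hard problems an example enters the loss only through a linear term. The exact empirical minimizer and gradient descent both have generalization error at most $2G^2/(\mu n)$ on them.
\end{remark}

\subsection{The Trade-off Is Attained}

The matching method applies momentum only once every $m$ gradient steps.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
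Let $0<\varepsilon\le1/2$ and $1\le s\le\sqrt\kappa/26$. There is a deterministic $\varepsilon$-accurate method with $T\le\kappa\log(1/\varepsilon)/s$ queries such that, for all $n$ and an absolute constant $C$,
\[\Gen_n(\cA)\le\frac{G^2}{\mu n}\Big(\frac1\varepsilon\Big)^{Cs}.\]
\end{theorem}

\begin{proof}
Let $\mathcal{G}$ denote $m$ steps of gradient descent with step $1/L$. Starting from $x_{-1}=x_0$, iterate
\begin{equation}\label{eq:method}
x_{j+1}=\mathcal{G}\Big(x_j+\frac{j-1}{j+2}(x_j-x_{j-1})\Big).
\end{equation}
For convex $F$ with $L$-Lipschitz gradient, one gradient step $y\mapsto y^+$ does not increase $F$, and it satisfies $F(y^+)-F(u)\le\frac L2(\|y-u\|^2-\|y^+-u\|^2)$ for all $u$. Summing over $m$ steps,
\[F(\mathcal{G}y)-F(u)\le\frac{L}{2m}\big(\|y-u\|^2-\|\mathcal{G}y-u\|^2\big).\]
The usual argument \cite{Nes,BT} now applies. Put $a_j=(j+2)/2$, $v_j=x_j+\frac{j-1}2(x_j-x_{j-1})$ and $E_j=F(x_j)-F(\theta^*)$. Taking $u=x_j+(\theta^*-x_j)/a_j$ gives
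\[a_j^2E_{j+1}\le a_j(a_j-1)E_j+\frac L{2m}\big(\|v_j-\theta^*\|^2-\|v_{j+1}-\theta^*\|^2\big).\]
Since $a_0=1$ and $a_j(a_j-1)\le a_{j-1}^2$, this telescopes to
\begin{equation}\label{eq:rate}
E_N\le\frac{2L\|x_0-\theta^*\|^2}{mN^2}.
\end{equation}
Take $N=\lceil100s\rceil\le4\sqrt\kappa$ and $m=\lceil16\kappa/N^2\rceil\le32\kappa/N^2$. By strong convexity, $N$ iterations halve the distance to $\theta^*$. Start from the origin and run $\lceil\log_2(1/\varepsilon)\rceil\le3\log(1/\varepsilon)$ such rounds. The number of queries is at most $96\kappa\log(1/\varepsilon)/N$, as required.

Now compare the runs on $S$ and $S'$. Gradient steps are nonexpansive, so
\[\|\mathcal{G}_Sy-\mathcal{G}_{S'}y'\|\le\|y-y'\|+\frac{2Gm}{Ln}.\]
An extrapolation at most triples the largest discrepancy so far. After $j$ iterations in total, the discrepancy is therefore at most $3^jGm/(Ln)$. Here $m\le\kappa$ and $j\le303\,s\log(1/\varepsilon)$, so \eqref{eq:stab} completes the proof.
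\end{proof}

\section{Examples}

\subsection{Methods with the Optimal Convergence Rate}

Suppose that $\cA$ is $\varepsilon$-accurate with $T\le C_2\sqrt\kappa\log(1/\varepsilon)$, as Nesterov's method is. Then $s\log(1/\varepsilon)\ge\min\{T,\log\Sigma\}/C_2^2$. Whenever its hypotheses hold, Theorem \ref{thm:main} gives
\[\Gen_n(\cA)\ge\frac{G^2}{\mu n}\,\min\{e^T,\Sigma\}^{c/C_2^2}.\]
For instance, take $\varepsilon=1/2$, $D=G/\mu$ and $\kappa$ large in terms of $C_2$. For all $n$ between $\kappa^{12}$ and $e^{2T}$, the worst-case generalization error is at least $(G^2/\mu)\,n^{-1+c/(2C_2^2)}$. So optimal speed changes the exponent of $n$ already at polynomial sample sizes.

\subsection{Smooth Convex Losses}

Now allow $\mu=0$ in the definition of an admissible problem. Gradient descent has optimization error $\mathcal{O}(L\|\theta^*\|^2/T)$ and generalization error $\mathcal{O}(G^2T/(Ln))$.

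\begin{corollary}\label{cor:convex}
Suppose that a $T$-query method satisfies $\E F(\cA(F))-F(\theta^*)\le L\|\theta^*\|^2/(\alpha T)$ for all $F\in\cF_{0,L}$ with a minimizer $\theta^*$, where $\alpha$ exceeds an absolute constant. Then, for $n$ large in terms of $T,\alpha,L,G,D$,
\[\Gen_n(\cA)\ge\frac{G^2T}{Ln}\,e^{\Omega(\alpha)}.\]
For $1\le\alpha\le T/5$, some method with this optimization error has $\Gen_n\le\frac{G^2T}{Ln}e^{\mathcal{O}(\alpha)}$ for all $n$.
\end{corollary}

\begin{proof}
Let $\mu=8L/(\alpha T)$. The method is $\frac12$-accurate on $\cF_{\mu,L}$, so for large $n$ Theorem \ref{thm:main} applies with $s=\alpha\log2/8$. For the upper bound, use \eqref{eq:method} and \eqref{eq:rate} with $N=\lceil4\alpha\rceil$ and $m=\lfloor T/N\rfloor$, together with the discrepancy bound $3^NGm/(Ln)$.
\end{proof}

Thus any convergence rate $T^{-1-\gamma}$ with $\gamma>0$ forces a factor $\exp(\Omega(T^\gamma))$ in the generalization error. This also covers acceleration without momentum, such as the silver stepsize schedule \cite{AP}, for which $\gamma\approx0.27$.

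\section{Moderate Sample Sizes}

How many gradients are needed to halve the initial error while keeping $\Gen_n=\mathcal{O}(G^2/(\mu n))$? Call this number $T^*$. For $\kappa\ge10$ and $\Sigma\ge\kappa^6$,
\begin{equation}\label{eq:finite}
\Omega\Big(\min\big\{\kappa,\sqrt{\kappa\log\Sigma}\big\}\Big)\le T^*\le\mathcal{O}\Big(\min\big\{\kappa,\sqrt\kappa\,\log(n\Sigma)\big\}\Big).
\end{equation}
The lower bound holds because Theorem \ref{thm:main} forces $s=\mathcal{O}(1)$.

The first upper bound is gradient descent. For the second, follow the idea of \cite{AK22} and optimize until the output inherits the stability of the exact minimizer. That minimizer has norm at most $D+2G/\mu$, and $R-R_S$ is $2G$-Lipschitz. So Nesterov's method run to relative accuracy $1/(6n\Sigma)$ has $\Gen_n\le3G^2/(\mu n)$.

The two sides of \eqref{eq:finite} match when $\log\Sigma\ge\kappa$. For smaller samples we have not determined $T^*$. When $D=G/\mu$, the overhead over $\sqrt\kappa$ then lies between the orders $\sqrt{\log n}$ and $\log n$.

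\section{Concluding Remarks and Comments}

\subsection{Comparison to Related Work}

The closest earlier result is the instability theorem of Attia and Koren \cite{AK21}. It concerns one algorithm and worst-case pairs of training sets. Theorem \ref{thm:main} concerns all full-batch first-order methods and the expected generalization error on i.i.d.\ data. For large $n$ it gives the correct exponent, up to a constant, across the range of speedups. Corollary \ref{cor:convex} turns the polynomial trade-off of \cite{CJY} into an exponential one, and \eqref{eq:finite} shows that some logarithmic overhead of the kind found in \cite{AK22} is necessary for admissible problems. Our losses, like all strongly convex losses, are Lipschitz only on bounded sets. It is the differences between losses that are globally Lipschitz.

\subsection{Future Directions}

Besides the gap in \eqref{eq:finite}, three limitations remain. First, our bounds are worst-case, the dimension of the hard problems is very large, and we have not optimized the constants in Theorem \ref{thm:main}. Second, the theorem bounds the gap between population and empirical risk. In our examples this gap can be much smaller than the optimization error, so it does not show that acceleration increases the population risk. Third, the method sees only the empirical risk. Mini-batch and variance-reduced methods query individual examples, and they can gain stability by subsampling. Determining their trade-off between speed and generalization is a natural next problem.

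\end{document}
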